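# ASYMPTOTIC ITERATION COUNTS OF A VISCOSITY TYPE PROJECTION METHOD FOR SMOOTH VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Muangchoo's experiments with the viscosity Tseng method, several iteration counts are inversely proportional to the tolerance and almost independent of the starting point. We determine conditions under which this is a law, and we find its constant. Let $u^*$ be the limit of the method, $g$ its contraction and $\phi_n$ its viscosity weights. Suppose that the operator is strictly differentiable at $u^*$, and that the limiting step size times the norm of the derivative is less than one. We prove that the fixed point residual divided by $\phi_n$ converges strongly to $g(u^*)-u^*$ in two situations. The first is a pseudomonotone problem with a local linear error bound, where every schedule $\phi_n=a/(n+b)$ is allowed. The second is a monotone problem with Lipschitz derivative and no error bound, where $a$ is large enough or Halpern's classical parameters are used. Counterexamples show the role of these assumptions. For every averaged mapping with a fixed point, we also show that the residual of the classical Halpern iteration is asymptotically one half of the sharp worst-case bound for nonexpansive mappings.

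*Mathematics Subject Classification:* 47J20, 47J25, 47H09, 65K15.

*Keywords:* Pseudomonotone operator, Tseng's method, viscosity approximation, Halpern iteration, error bound, stopping rule.

## 1. Introduction

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, with metric projection $P_{\mathbb K}$. The *variational inequality problem* for $\mathcal G:\mathbb E\to\mathbb E$ reads:

$$\text{Find } u\in\mathbb K \text{ such that } \langle \mathcal G(u),v-u\rangle\ge0,\quad\forall\, v\in\mathbb K. \tag{VIP}$$

We denote its solution set by $\Omega$.

Tseng's method [18] is a variant of the extragradient method [11] with one projection per step, and it also applies to pseudomonotone operators [3]. Strong convergence can be enforced by Halpern's anchor [8] or Moudafi's viscosity term [14]. The following combination was studied by Yang and Liu [21] for monotone operators and by Muangchoo [15] for pseudomonotone ones.

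**Algorithm 1.1.** (i) *Fix $u_0\in\mathbb K$, $\mu\in(0,1)$, $\rho_0>0$ and a contraction $g:\mathbb E\to\mathbb E$ with constant $\xi\in[0,1)$. Take $\phi_n\in(0,1)$ with $\phi_n\to0$ and $\sum\phi_n=\infty$.*

(ii) *For $n\ge0$, put*

$$\begin{cases}v_n=P_{\mathbb K}[u_n-\rho_n\mathcal G(u_n)],\\ t_n=v_n+\rho_n[\mathcal G(u_n)-\mathcal G(v_n)],\\ u_{n+1}=\phi_ng(u_n)+(1-\phi_n)t_n.\end{cases}$$

(iii) *Put $\rho_{n+1}=\min\{\rho_n,\ \mu\|u_n-v_n\|/\|\mathcal G(u_n)-\mathcal G(v_n)\|\}$, with $\rho_{n+1}=\rho_n$ if the denominator vanishes.*

Under the standing assumptions of Section 2, $\rho_n\to\rho>0$ and $u_n\to u^*=P_\Omega g(u^*)$. The exit test $u_n=v_n$ of [15] plays no part in the convergence proof, and we omit it. In computations the method is stopped at

$$N(\varepsilon)=\min\{n: D_n\le\varepsilon\},\qquad D_n=\|u_n-v_n\|.$$

The tables of [15] contain a regularity that is not discussed there. In Table 4, three distant starting points all need 89 iterations for $\varepsilon=10^{-4}$ and 867 for $\varepsilon=10^{-5}$. In Table 3, four starting points all need 4873 iterations for $\varepsilon=10^{-5}$. This suggests the question:

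*Does $\varepsilon N(\varepsilon)$ have a limit, and what does that limit measure?*

Earlier work gives upper bounds and worst-case orders for the residual. For a nonexpansive mapping $T$, Sabach and Shtern [16] proved that the viscosity iteration has residual $O(1/n)$ for weights $\phi_n\sim2/((1-\xi)n)$. For $g\equiv u_0$ and $\phi_n=1/(n+2)$, Lieder [12] obtained the sharp bound

$$\|u_n-Tu_n\|\le \frac{2\,\mathrm{dist}(u_0,\mathrm{Fix}\,T)}{n+1}.\tag{1.1}$$

Other anchors and weights are treated in [4, 6, 9, 17], error bounds in [2], and anchored extragradient methods in [5, 22]. These estimates do not determine the asymptotic residual of an individual run. For nonexpansive mappings and weights with $1/\phi_{n+1}-1/\phi_n\to0$, that residual can be read off from a standard estimate of successive differences, of the kind used in [13]. This condition excludes all weights $a/(n+b)$. Moreover, the map $u_n\mapsto t_n$ need not be nonexpansive.

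We prove that

$$\frac{u_n-t_n}{\phi_n}\to w:=g(u^*)-u^*,\qquad \frac{u_n-v_n}{\phi_n}\to(I-\rho A)^{-1}w \tag{1.2}$$

strongly, provided that $\mathcal G$ has a strict derivative $A$ at $u^*$ with $\rho\|A\|<1$ and one of the following holds.

- A local linear error bound holds and $1/\phi_{n+1}-1/\phi_n$ is bounded (Theorem 3.4). The operator need only be pseudomonotone, and the solution need not be unique.
- The operator is monotone with a Lipschitz derivative near $u^*$. In addition, either $1/\phi_{n+1}-1/\phi_n$ tends to a limit below $1-\xi$, or $g$ is constant and $\phi_n=1/(n+2)$ (Theorem 3.6).

If also $\phi_n=a/(n+b)$, $w\neq0$ and no $D_n$ vanishes, then $\varepsilon N(\varepsilon)$ converges to a number between $a\|w\|/(1+\mu)$ and $a\|w\|/(1-\mu)$. Up to these factors, the count depends on the operator only through the location of $u^*$. For averaged mappings, the same proof shows that the true asymptotic constant in (1.1) is 1.

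Section 2 collects the assumptions and known facts. Section 3 proves the results. Section 4 returns to the tables of [15] and gives the counterexamples.

## 2. Preliminaries

The following conditions from [15] are in force whenever Algorithm 1.1 is considered.

(B1) $\Omega\ne\emptyset$.

(B2) $\mathcal G$ is pseudomonotone: for $x,y\in\mathbb E$, $\langle\mathcal G(x),y-x\rangle\ge0$ implies $\langle\mathcal G(y),y-x\rangle\ge0$.

(B3) $\mathcal G$ is $L$-Lipschitz on $\mathbb E$.

(B4) $\mathcal G$ is sequentially weakly continuous.

Condition (B4) is used only through the next lemma.

**Lemma 2.1.** ([15, Lemmas 3.1, 3.2 and Theorem 3.4]) *The set $\Omega$ is closed and convex, $\{\rho_n\}$ is nonincreasing with limit $\rho>0$, and*

$$\|t_n-p\|^2\le\|u_n-p\|^2-\big(1-\mu^2\rho_n^2/\rho_{n+1}^2\big)D_n^2,\quad\forall\, p\in\Omega.$$

*The sequences $\{u_n\},\{v_n\},\{t_n\}$ converge strongly to the point $u^*=P_\Omega g(u^*)$.*

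**Lemma 2.2.** ([19]) *Let $\Psi_n\ge0$ satisfy $\Psi_{n+1}\le(1-\tau_n)\Psi_n+o(\tau_n)$, where $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$. Then $\Psi_n\to0$.*

The next inequality is a Lipschitz form of the first order condition for generalized monotonicity in [10].

**Lemma 2.3.** *If $\mathcal G(x)\neq0$, then for every $y\in\mathbb E$,*

$$\langle\mathcal G(y)-\mathcal G(x),y-x\rangle\ge-2L\|y-x\|\,\frac{|\langle\mathcal G(x),y-x\rangle|}{\|\mathcal G(x)\|}.$$

*Proof.* Let $y'$ be the projection of $y$ onto $x+\mathcal G(x)^\perp$. Then $\|y'-x\|\le\|y-x\|$, and $\|y-y'\|$ is the fraction above. The left side equals

$$\langle\mathcal G(y)-\mathcal G(y'),y-x\rangle+\langle\mathcal G(y')-\mathcal G(x),y-y'\rangle+\langle\mathcal G(y'),y'-x\rangle.$$

The last term is nonnegative by (B2). Apply (B3) to the other two. □

We write

$$z_n=u_n-v_n,\quad e_n=t_n-v_n,\quad r_n=u_n-t_n=z_n-e_n,$$

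$$x_n=\frac{u_{n+1}-u_n}{\phi_n},\qquad\gamma_n=\frac1{\phi_{n+1}}-\frac1{\phi_n}.$$

Estimates along a run are asserted for sufficiently large indices. The positive constants $c,C$ may change from line to line and may depend on the run, but not on the indices.

The step size rule and Lemma 2.1 give

$$\|e_n\|\le(\mu+o(1))D_n,\qquad cD_n\le\|r_n\|\le2D_n,\tag{2.1}$$

$$\|t_n-p\|^2\le\|u_n-p\|^2-c\|r_n\|^2,\qquad\langle r_n,u_n-p\rangle\ge0,\quad\forall\, p\in\Omega.\tag{2.2}$$

The second inequality in (2.2) follows by expanding the first. With $N_{\mathbb K}$ denoting the normal cone, the definitions of $v_n$ and $u_{n+1}$ give

$$r_n/\rho_n=\mathcal G(v_n)+\nu_n,\qquad\nu_n\in N_{\mathbb K}(v_n),\tag{2.3}$$

$$x_n=g(u_n)-t_n-r_n/\phi_n=w-r_n/\phi_n+o(1).\tag{2.4}$$

Thus the first limit in (1.2) is equivalent to $x_n\to0$.

Given $m>n$, put $\Delta u=u_m-u_n$, and likewise for the other sequences. Since $u_n=v_n+z_n$ and $t_n=v_n+e_n$,

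$$\|\Delta t\|^2=\|\Delta u\|^2-2\langle\Delta r,\Delta v\rangle-\|\Delta z\|^2+\|\Delta e\|^2.\tag{2.5}$$

## 3. Asymptotic residual of the viscosity method

We use two local conditions.

(C1) There is a bounded linear operator $A$ with $\rho\|A\|<1$ such that
$$\mathcal G(y)-\mathcal G(x)=A(y-x)+o(\|y-x\|)\quad\text{as }x,y\to u^*.$$

(C2) There is $\kappa>0$ such that $\mathrm{dist}(v,\Omega)\le\kappa\|v-P_{\mathbb K}[v-\mathcal G(v)]\|$ for all $v\in\mathbb K$ near $u^*$.

Condition (C1) holds if $\mathcal G$ is $C^1$ near $u^*$ and $\rho_0L<1$. Condition (C2) is the usual local error bound; see [7, Chapter 6]. If $\{\gamma_n\}$ is bounded, then $\phi_n/\phi_{n+1}=1+\gamma_n\phi_n\to1$.

**Lemma 3.1.** *Assume (C2) and let $\{\gamma_n\}$ be bounded. Then $\mathrm{dist}(u_n,\Omega)$, $\|r_n\|$ and $D_n$ are $O(\phi_n)$, and $\{x_n\}$ is bounded.*

*Proof.* Put $\alpha_n=\mathrm{dist}(u_n,\Omega)$. By (2.3), $v_n=P_{\mathbb K}[v_n-\mathcal G(v_n)+r_n/\rho_n]$. Hence (C2) and (2.1) give

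$$\alpha_n\le D_n+\kappa\|r_n\|/\rho_n\le C\|r_n\|.\tag{3.1}$$

Taking $p=P_\Omega u_n$ in (2.2), we get $\|r_n\|\le C\alpha_n$ and $\mathrm{dist}(t_n,\Omega)\le q\alpha_n$ with a fixed $q<1$. Since $u_{n+1}-t_n=O(\phi_n)$, we have $\alpha_{n+1}\le q\alpha_n+C\phi_n$. As $\phi_n/\phi_{n+1}\to1$, the sequence $\alpha_n/\phi_n$ is bounded. The remaining claims follow from (2.1) and (2.4). □

Lemma 3.1 leaves open the possibility that the iterates occasionally slide along $\Omega$ with steps of order $\phi_n$. The next lemma excludes straight motion of this kind. Its proof compares windows of fixed length with windows of length comparable to $1/\phi_n$.

**Lemma 3.2.** *Assume (C2) and let $\{\gamma_n\}$ be bounded. Let $J\subset\mathbb N$ be infinite, and suppose that $x_{n-l}-x_n\to0$ along $J$ for every fixed $l\ge1$. Then $x_n\to0$ along $J$.*

*Proof.* Let $B=1+\sup|\gamma_n|$. Fix an integer $h\ge1$ and $0<\tau<1/(2B)$. The constants below do not depend on $h$ or $\tau$.

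For large $n$, put $H=\lfloor\tau/\phi_n\rfloor$. Then $H\to\infty$. Also $n-H\to\infty$, because $1/\phi_n\le1/\phi_0+Bn$. For $n-H\le k\le n$ we have $|1/\phi_k-1/\phi_n|\le1/(2\phi_n)$, so

$$\tfrac23\phi_n\le\phi_k\le2\phi_n.$$

Put $w'=g(u_n)-u_n$ and $F_k=\langle w',u_n-u_k\rangle$. For $n-H\le i<n$, define

$$S_i=\sum_{k=i}^{n-1}\phi_k,\qquad Q_i=\sum_{k=i}^{n-1}\phi_kF_k,\qquad R_i=\frac{Q_i}{S_i^2}.$$

Let $i\le j,k\le n$. Lemma 3.1 gives

$$\|u_k-u_j\|\le CS_i,\qquad\|g(u_k)-u_k-w'\|\le CS_i,\qquad|R_i|\le C.$$

By (2.2) with $p=P_\Omega u_j$, we also have $\langle r_k,u_k-u_j\rangle\ge-C\phi_k\phi_n$. Since

$$u_{k+1}-u_k=\phi_k[g(u_k)-u_k]-(1-\phi_k)r_k,$$

expansion of the square gives

$$\|u_{k+1}-u_j\|^2-\|u_k-u_j\|^2\le2\phi_k(F_j-F_k)+C\phi_k(\phi_n+S_i^2).$$

Sum over $i\le k<n$, first with $j=n$ and then with $j=i$. With $\Theta_i=CS_i(\phi_n+S_i^2)$, we obtain

$$2Q_i-\Theta_i\le\|u_n-u_i\|^2\le2S_iF_i-2Q_i+\Theta_i.\tag{3.2}$$

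In particular, $S_iF_i\ge2Q_i-\Theta_i$. For $i\le n-2$ it follows that

$$Q_{i+1}=Q_i-\phi_iF_i\le R_i(S_{i+1}^2-\phi_i^2)+C\phi_i(\phi_n+S_i^2).$$

Both $S_i$ and $S_{i+1}$ are comparable to $(n-i)\phi_n$. Dividing by $S_{i+1}^2$ therefore gives

$$R_{i+1}\le R_i+C\big((n-i)^{-2}+\phi_n\big).$$

Now $S_{n-H}\ge\tau/2$ for large $n$, and $\max_{n-H\le k\le n}|F_k|\to0$ because $\{u_k\}$ converges. Thus $R_{n-H}\to0$. Summing over $n-H\le i<n-h$, we get

$$R_{n-h}\le C(1/h+\tau)+o(1).\tag{3.3}$$

Along $J$, the hypothesis gives $u_n-u_{n-l}=\phi_n(lx_n+o(1))$ for $1\le l\le h$. Consequently,

$$R_{n-h}=\frac{h+1}{2h}\langle w,x_n\rangle+o(1).$$

The right inequality of (3.2) with $i=n-h$, divided by $S_{n-h}^2$, becomes

$$\|x_n\|^2\le\frac{h-1}{h}\langle w,x_n\rangle+\frac Ch+o(1).$$

Together with (3.3), these relations yield $\limsup_{J}\|x_n\|^2\le C(1/h+\tau)$. Let $h\to\infty$ and $\tau\to0$. □

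**Lemma 3.3.** *Assume (C1) and (C2), and let $\{\gamma_n\}$ be bounded. For $m=n+1$,*

$$\|\Delta t\|^2\le\|\Delta u\|^2-c\|\Delta r\|^2+o(\phi_n^2).\tag{3.4}$$

*Proof.* By Lemma 3.1, every difference in (2.5) is $O(\phi_n)$. Put $f_n=r_n/\rho_n$, so that $\Delta r=\rho\Delta f+o(\phi_n)$. We claim that

$$\langle\Delta f,\Delta v\rangle\ge-o(\phi_n^2).\tag{3.5}$$

**Case 1:** $\mathcal G(u^*)=0$. By (B2), $\langle\mathcal G(u^*+sy),y\rangle\ge0$ for all $s>0$ and $y\in\mathbb E$. Hence $\langle Ay,y\rangle\ge0$. Now (3.5) follows from (C1), (2.3) and the monotonicity of $N_{\mathbb K}$.

**Case 2:** $\mathcal G(u^*)\ne0$. Put $\beta=-\langle\nu_n,\Delta v\rangle\ge0$. We have $\langle\nu_{n+1},\Delta v\rangle\ge0$ and $\langle\mathcal G(v_n),\Delta v\rangle=\langle f_n,\Delta v\rangle+\beta$. Lemma 2.3 gives

$$\langle\Delta f,\Delta v\rangle\ge\beta-C\|\Delta v\|\big(\|f_n\|\|\Delta v\|+\beta\big)\ge-C\phi_n^3,$$

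since $C\|\Delta v\|\le1$ eventually. This proves (3.5).

By (C1),

$$e_n=\rho Az_n+o(D_n).\tag{3.6}$$

Therefore $\|\Delta e\|\le\rho\|A\|\|\Delta z\|+o(\phi_n)$ and $\|\Delta r\|\le2\|\Delta z\|+o(\phi_n)$. Substitute these estimates and (3.5) into (2.5), and use $\rho\|A\|<1$. □

**Theorem 3.4.** *Assume (B1)–(B4), (C1) and (C2), and let $\{\gamma_n\}$ be bounded. Then both limits in (1.2) hold in norm.*

*Proof.* Take $m=n+1$. Since $u_{n+1}=t_n+\phi_n(w+o(1))$ and $\phi_{n+1}/\phi_n\to1$, we have

$$\Delta u=\phi_nx_n,\qquad\Delta t=\phi_n(x_{n+1}+o(1)),\qquad\Delta r=\phi_n(x_n-x_{n+1}+o(1)).$$

The sequence $\{x_n\}$ is bounded, so (3.4) becomes

$$\|x_{n+1}\|^2\le\|x_n\|^2-c\|x_{n+1}-x_n\|^2+o(1).\tag{3.7}$$

Let $\ell=\limsup\|x_n\|$, and choose $J$ along which $\|x_n\|\to\ell$. By (3.7) and the definition of $\ell$, we have $\|x_{n-1}\|\to\ell$ and $x_n-x_{n-1}\to0$ along $J$. Repeating this argument shows that $x_{n-l}-x_n\to0$ along $J$ for every $l$. Lemma 3.2 gives $\ell=0$, and (2.4) gives $r_n/\phi_n\to w$.

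By (3.6), $r_n=(I-\rho A)z_n+o(\phi_n)$. Since $I-\rho A$ is invertible, the second limit follows. □

We next remove the error bound for monotone operators. This requires a quantitative form of (3.4) that is also valid for distant indices.

**Lemma 3.5.** *Assume (C1). Let $\mathcal G$ be monotone on $\mathbb K$ and have a Lipschitz Fréchet derivative near $u^*$. For large $n$ and all $m>n$, with $\delta=\rho_n-\rho_m$,*

$$\|\Delta t\|^2\le\|\Delta u\|^2-c\|\Delta r\|^2+C\big(D_n^2\|\Delta u\|^2+\delta D_n\|\Delta u\|+\delta^2D_n^2\big).\tag{3.8}$$

*Proof.* Put $A_n=\int_0^1\mathcal G'(v_n+sz_n)\,ds$. Then $e_n=\rho_nA_nz_n$, $A_n\to A$ and $\|A_m-A_n\|\le C(\|\Delta u\|+\|\Delta z\|)$. Write

$$\Delta e=\rho_mA_m\Delta z+(\rho_mA_m-\rho_nA_n)z_n.$$

Since $D_n\to0$ and $\rho\|A\|<1$, there is $\theta<1$ such that

$$\|\Delta e\|\le\theta\|\Delta z\|+CD_n(\|\Delta u\|+\delta).$$

Monotonicity and (2.3) give $\langle r_m-(\rho_m/\rho_n)r_n,\Delta v\rangle\ge0$. Hence

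$$\langle\Delta r,\Delta v\rangle\ge-C\delta D_n(\|\Delta u\|+\|\Delta z\|).$$

Insert both estimates into (2.5) and apply Young's inequality. This gives (3.8) with $\Delta z$ in place of $\Delta r$. To finish, use $\|\Delta r\|\le2\|\Delta z\|+CD_n(\|\Delta u\|+\delta)$. □

**Theorem 3.6.** *Assume (B1)–(B4) and (C1). Let $\mathcal G$ be monotone on $\mathbb K$ and have a Lipschitz Fréchet derivative near $u^*$. Suppose that either*

(i) *$\gamma_n\to\gamma<1-\xi$, or*

(ii) *$g$ is constant and $\phi_n=1/(n+2)$.*

*Then both limits in (1.2) hold in norm.*

For $\phi_n=a/(n+b)$, condition (i) means $a(1-\xi)>1$. The proof of (i) uses a discrete relative of the energy estimate in [4, Lemma 2.2]. For (ii), we extend the usual anchoring potential (see [5, 22]) to windows of arbitrary length. The passage from window averages to single steps follows an idea used for averaged mappings in [1].

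*Proof.* By (2.1) and (3.6), it suffices to prove the first limit. In case (ii), take $\xi=0$ and $\gamma=1$. Put

$$\lambda=1-\xi-\gamma,\qquad\delta_n=\rho_n-\rho_{n+1},\qquad w_n=g(u_n)-t_n.$$

Then $\sum\delta_n<\infty$ and $w_n\to w$. Subtracting consecutive steps gives

$$u_{n+2}-u_{n+1}+\gamma_n\phi_n\phi_{n+1}w_{n+1}=\phi_n[g(u_{n+1})-g(u_n)]+(1-\phi_n)(t_{n+1}-t_n).$$

By (3.8), $\|t_{n+1}-t_n\|\le(1+CD_n^2)\|u_{n+1}-u_n\|+C\delta_nD_n$. By (2.1) and (2.4), $D_n\le C\phi_n(1+\|x_n\|)$. Therefore

$$\|x_{n+1}+\gamma_n\phi_nw_{n+1}\|\le q_n\|x_n\|+C\delta_n,\tag{3.9}$$

where $q_n=1-\lambda\phi_n+o(\phi_n)+C(D_n^2+\delta_n)$.

Since $u_{n+1}-t_n=O(\phi_n)$ and both points tend to $u^*$, (2.2) gives

$$cD_n^2\le\|u_n-u^*\|^2-\|u_{n+1}-u^*\|^2+o(\phi_n).$$

Thus, for every $\eta>0$ and all sufficiently large $i\le n$,

$$\prod_{k=i}^nq_k\le C\exp\Big(-(\lambda-\eta)\sum_{k=i}^n\phi_k\Big).$$

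We now iterate the inequality $\|x_{n+1}\|\le q_n\|x_n\|+C(\phi_n+\delta_n)$. In case (i), the choice $\eta=\lambda/2$ shows that $\{x_n\}$ is bounded. In case (ii), the choice $\eta=1/4$ gives $\|x_n\|=O(n^{1/4})$, and hence $\sum D_n^2<\infty$.

**Case (i).** Now $D_n^2=O(\phi_n^2)$. Squaring (3.9), we find $C_1>0$ such that

$$\|x_{n+1}\|^2+2\gamma\langle w,u_{n+2}-u_{n+1}\rangle\le(1-2\lambda\phi_n)\|x_n\|^2+C_1\delta_n+o(\phi_n).$$

The quantity

$$W_n=\|x_n\|^2+2\gamma\langle w,u_{n+1}-u^*\rangle+C_1(\rho_n-\rho)$$

equals $\|x_n\|^2+o(1)$. It therefore satisfies $W_{n+1}\le(1-2\lambda\phi_n)W_n+o(\phi_n)$. Lemma 2.2, applied to $\max\{W_n,0\}$, gives $x_n\to0$.

**Case (ii).** Translate the origin so that $g\equiv0$ and $w=-u^*$. Put $X_n=(n+1)u_n$. Then $X_{n+1}=(n+1)t_n$, and

$$b_n:=(n+1)r_n=X_n-X_{n+1}.$$

We must show that $b_n\to w$. For $h\ge1$, define

$$\bar b_{n,h}=\frac1h\sum_{k=n}^{n+h-1}b_k,\qquad V_{n,h}=\|\bar b_{n,h}\|^2+\frac1h\sum_{k=n}^{n+h-1}\langle b_k,u_k+t_k\rangle.$$

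For $m=n+h$ and any $X,Y\in\mathbb E$,

$$(n+1)(m+1)\Big\|\frac{X}{n+1}-\frac{Y}{m+1}\Big\|^2=\|X-Y\|^2+h\Big(\frac{\|X\|^2}{n+1}-\frac{\|Y\|^2}{m+1}\Big).$$

Apply this to $(X_{n+1},X_{m+1})$ and to $(X_n,X_m)$, and subtract. Since $\|X_k\|^2-\|X_{k+1}\|^2=(k+1)\langle b_k,u_k+t_k\rangle$, we obtain the identity

$$V_{n+1,h}-V_{n,h}=\frac{(n+1)(m+1)}{h^2}\big(\|\Delta t\|^2-\|\Delta u\|^2\big).\tag{3.10}$$

First let $h=1$. Both $nD_n$ and $n\|u_{n+1}-u_n\|$ are at most $C(1+\|b_n\|)$. Hence (3.8) and (3.10) give

$$V_{n+1,1}-V_{n,1}\le-cn^2\|r_{n+1}-r_n\|^2+C(D_n^2+\delta_n)(1+\|b_n\|^2).$$

For a suitable constant $C_0$, we have $V_{n,1}+C_0\ge\frac12(1+\|b_n\|^2)$. As $\sum(D_n^2+\delta_n)<\infty$, the discrete Gronwall inequality shows that $\{b_n\}$ is bounded. Summation then gives $\sum n^2\|r_{n+1}-r_n\|^2<\infty$. In particular,

$$b_{n+1}-b_n\to0.\tag{3.11}$$

Next let $h$ be large and $n\ge h$. We now know that $D_n\le C/n$ and $\|\Delta u\|\le Ch/n$. By (3.8) and (3.10),

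$$V_{n+1,h}-V_{n,h}\le C\Big(\frac1{n^2}+\frac{\rho_n-\rho_{n+h}}h\Big).$$

Summing from the index $h$, we get

$$V_{n,h}\le V_{h,h}+C(1/h+\rho_h-\rho),\quad\forall\, n\ge h.\tag{3.12}$$

Since $\{b_k\}$ is bounded and $u_k+t_k\to-2w$,

$$V_{n,h}=\|\bar b_{n,h}-w\|^2-\|w\|^2+o(1)\quad\text{as }h\to\infty,$$

uniformly in $n\ge h$. Also $\bar b_{h,h}=[(h+1)u_h-(2h+1)u_{2h}]/h\to w$. Thus (3.12) gives

$$\sup_{n\ge h}\|\bar b_{n,h}-w\|\to0\quad\text{as }h\to\infty.$$

For each fixed $h$, (3.11) gives $b_n-\bar b_{n,h}\to0$ as $n\to\infty$. Hence $b_n\to w$. □

We can now answer the question of the introduction.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.4 or Theorem 3.6, let $\phi_n=a/(n+b)$, $w\ne0$ and $D_n>0$ for all $n$. Then*

$$\lim_{\varepsilon\downarrow0}\varepsilon N(\varepsilon)=a\|(I-\rho A)^{-1}w\|\in\Big[\frac{a\|w\|}{1+\mu},\ \frac{a\|w\|}{1-\mu}\Big].$$

*Proof.* By (1.2), $nD_n\to a\|(I-\rho A)^{-1}w\|>0$. Since no $D_n$ vanishes, $N(\varepsilon)\to\infty$. The limit follows from $D_{N(\varepsilon)}\le\varepsilon<D_{N(\varepsilon)-1}$. For the bounds, divide $\big|\,\|r_n\|-D_n\big|\le(\mu+o(1))D_n$ by $\phi_n$ and let $n\to\infty$. □

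A mapping $T:\mathbb E\to\mathbb E$ is *averaged* if, for some $c>0$ and all $x,y\in\mathbb E$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2.$$

Resolvents of maximal monotone operators and finite compositions of metric projections are examples.

**Corollary 3.8.** *Let $T$ be averaged with $\mathrm{Fix}\,T\ne\emptyset$. With $g$ and $\phi_n$ as in Algorithm 1.1, let*

$$u_{n+1}=\phi_ng(u_n)+(1-\phi_n)Tu_n,\qquad u^*=P_{\mathrm{Fix}\,T}\,g(u^*).$$

*Suppose that (i) or (ii) of Theorem 3.6 holds. Alternatively, suppose that $\{\gamma_n\}$ is bounded and $\mathrm{dist}(u,\mathrm{Fix}\,T)\le\kappa\|u-Tu\|$ near $u^*$. Then $(u_n-Tu_n)/\phi_n\to g(u^*)-u^*$ in norm. In particular, for $g\equiv u_0$ and $\phi_n=1/(n+2)$,*

$$\lim_{n\to\infty}(n+1)\|u_n-Tu_n\|=\mathrm{dist}(u_0,\mathrm{Fix}\,T).$$

*Proof.* Viscosity iterates of a nonexpansive mapping converge strongly to $u^*$ when $\phi_n\to0$, $\sum\phi_n=\infty$ and $\phi_{n+1}/\phi_n\to1$ [20]. Put $\Omega=\mathrm{Fix}\,T$, $t_n=Tu_n$, $D_n=\|r_n\|$ and $\rho_n\equiv1$. Then (2.4) is unchanged. Averagedness gives (2.2), (3.4) and (3.8), and the error bound, when assumed, gives $\mathrm{dist}(u_n,\Omega)\le\kappa\|r_n\|$ as in (3.1). The proofs of the first limit in Theorems 3.4 and 3.6, including Lemmas 3.1 and 3.2, use only these facts. □

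Averagedness cannot be weakened to nonexpansiveness. For $T=-I$, the sequence in the last display alternates between $2\|u_0\|$ and $0$.

## 4. Illustrations

The first example compares Corollary 3.7 with published data. The other three show that (1.2) can fail when a hypothesis is removed. We regard $\mathbb C$ as a real Hilbert space, with imaginary unit $\mathrm i$.

**Example 4.1.** Table 1 uses the counts reported in [15] for $\varepsilon=10^{-5}$. We computed $\|w\|$ from the solutions and contractions stated there.

TABLE 1. Iteration counts from [15], normalized by $\|w\|$.

| Problem in [15] | $\mu$ | $\lVert w\rVert$ | $N(\varepsilon)$ | $\varepsilon N(\varepsilon)/\lVert w\rVert$ |
|---|---|---|---|---|
| Example 4.3 | 0.25 | 5 | 4873 | 0.0097 |
| Example 4.4 | 0.25 | 1 | 867 | 0.0087 |
| Example 4.5 | 0.33 | 2.55 | 2560–2587 | 0.0100–0.0101 |

Three unrelated problems give nearly the same normalized count. All three values lie in the range predicted for $a=1/100$, but not in the ranges for the values $a=1/2,1/3,1/3$ printed in [15]. This comparison is only indicative: we have not repeated the experiments, and these operators do not satisfy (B3) on the whole space.

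**Example 4.2.** Fix an integer $k\ge0$. Let $\mathbb K=\mathbb E=\mathbb C$, $g\equiv1$, $\mathcal G(0)=0$ and

$$\mathcal G(u)=\mathrm i\,\psi(u)u,\qquad\psi(u)=\frac{\min\{|u|^k,1\}}{2+\cos(\arg u)}\quad(u\ne0).$$

This operator is Lipschitz and is a positive multiple of a skew linear map. Hence (B1)–(B4) hold, $\Omega=\{0\}$ and $w=1$. Let $\{\phi_n\}$ be nonincreasing, and take $\rho_0=\rho\le\mu/L$, so that $\rho_n\equiv\rho$.

*There is $M=M(k)$ with the following property. If $M^2\rho\le1$ and $|u_0|$ is large enough, then all $D_n$ are positive and, for large $n$,*

$$D_n\ge\frac\rho3\Big(\frac{R_n}2\Big)^{k+1},\qquad\text{where }\ \phi_n=M\rho^2R_n^{2k+1}.\tag{4.1}$$

To prove this, take $M\ge2^{k+2}$ and put $\chi(\theta)=\frac74\sin\theta+\frac14\sin2\theta$. Then

$$|\chi|\le2,\qquad\chi'(\theta)=(\cos\theta-\tfrac14)(2+\cos\theta).$$

For $0<R\le1/M$, put $\eta=\rho R^k$, $\phi=M\eta^2R$ and

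$$\Sigma_R=\{u\ne0:\ |u|/R+M\eta\,\chi(\arg u)\ge1\}.$$

Every point of $\Sigma_R$ has modulus at least $R/2$. The sets $\Sigma_R$ grow as $R$ decreases, because $R-M\rho R^{k+1}\chi(\theta)$ is increasing in $R$. One step of the method with weight $\phi$ is

$$v=(1-\mathrm i\rho\psi(u))u,\qquad t=\big(1-\mathrm i\rho\psi(v)-\rho^2\psi(u)\psi(v)\big)u,\qquad u^+=(1-\phi)t+\phi.$$

We show that $u\in\Sigma_R$ implies $u^+\in\Sigma_R$.

**Case 1:** $|u|\ge R(1+4M\eta)$. Taking the real part of $t/u$ gives $|t|\ge|u|(1-\rho\min\{|u|^k,1\})$. This lower bound is increasing in $|u|$, so $|t|\ge R(1+3M\eta)$. Therefore

$$|u^+|\ge R(1+3M\eta)-2\phi\ge R(1+2M\eta),$$

and $u^+\in\Sigma_R$.

**Case 2:** $|u|<R(1+4M\eta)$. Then $|u|/R=1+O(M\eta)$. Here and below, implied constants depend only on $k$. Put $\theta=\arg u$. Using $M^2\eta\le1$ and $MR\le1$, we obtain

$$\rho\psi(v)=\frac{\eta}{2+\cos\theta}+O(M\eta^2),\qquad\frac{u^+}u=1-\mathrm i\rho\psi(v)+M\eta^2e^{-\mathrm i\theta}+O(\eta^2).$$

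Thus $|u|/R$ changes by $M\eta^2\cos\theta+O(\eta^2)$, and the argument changes by $-\eta/(2+\cos\theta)+O(M\eta^2)$. The function defining $\Sigma_R$ changes by

$$M\eta^2\Big(\cos\theta-\frac{\chi'(\theta)}{2+\cos\theta}\Big)+O(\eta^2)=\frac M4\eta^2+O(\eta^2).$$

This is positive when $M$ is large enough.

Choose $n_0$ with $R_{n_0}\le1/M$. Since $|u_{n+1}|\ge(1-\phi_n)(1-\rho)|u_n|-\phi_n$, a large $|u_0|$ ensures that $|u_n|\ge1$ for $n\le n_0$. By induction, $u_n\in\Sigma_{R_n}$ for all $n\ge n_0$. As $D_n=\rho|\mathcal G(u_n)|$, this proves (4.1).

For $k=0$, condition (C2) holds and $\rho L<1$, but $\mathcal G$ is not differentiable at $0$. By (4.1),

$$\liminf\|r_n\|/\phi_n\ge(1-\mu)/(6M\rho),$$

which exceeds $\|w\|$ for small $\rho$. So differentiability cannot be dropped from Theorem 3.4.

For $k\ge1$, the operator has a Lipschitz derivative near $0$, and (C1) holds with $A=0$. Nevertheless, $D_n\ge c\phi_n^{(k+1)/(2k+1)}$. For $\phi_n=a/(n+b)$ and small $\varepsilon$, this gives

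$$N(\varepsilon)\ge c\,\varepsilon^{-2+1/(k+1)}.$$

So (C2) cannot be dropped from Theorem 3.4, and monotonicity cannot be weakened to pseudomonotonicity in Theorem 3.6.

**Example 4.3.** The step size rule does not by itself enforce $\rho\|A\|<1$, and both theorems can fail at $\rho\|A\|=1$. Let

$$\mathbb E=\mathbb R\times\mathbb C,\qquad\mathbb K=(-\infty,0]\times\mathbb C,\qquad\mathcal G(s,y)=(-1,\mathrm iy).$$

This operator is affine and monotone, $\Omega=\{0\}$, $\|A\|=1$, and (C2) holds. Take $g\equiv(1,0)$, $\phi_n=1/(n+2)$, $\rho_0=1$ and $u_0=(-1,y_0)$ with $0<|y_0|\le\mu$.

Write $u_n=(s_n,y_n)$. While $\rho_n=1$, we have $v_n=(0,(1-\mathrm i)y_n)$ and $t_n=(0,-\mathrm iy_n)$. Hence

$$u_n=\frac{(1,(-\mathrm i)^ny_0)}{n+1}\quad(n\ge1),\qquad D_n=\frac{\sqrt{1+|y_0|^2}}{n+1}\quad(n\ge0).$$

The quotient in the step size rule equals $\mu\sqrt{1+|y_0|^2}/|y_0|\ge1$, so $\rho_n\equiv1$ by induction. The sequence $r_n/\phi_n$ does not converge. The limit of $\varepsilon N(\varepsilon)$ depends on $y_0$, although $\rho$, $A$ and $w$ do not.

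**Example 4.4.** For constant $g$, Theorem 3.6 does not extend to $\phi_n=a/(n+1)$ with $0<a<1$. We combine plane rotations, which also serve as test cases in [17].

Let $\mathbb K=\mathbb E=\ell^2(\mathbb C)$ and $(\mathcal Gu)_j=\mathrm iu_j/j$. Take $\rho_0=\rho\le\mu$, $u_0=0$ and $g\equiv w$. Then $u^*=0$ and $\rho_n\equiv\rho$. The linear map $w\mapsto nz_n$ is diagonal, with entries

$$\frac{\mathrm i\rho n}{j}\sum_{k<n}\pi_{n,k}\,\zeta_j^{\,n-1-k},\qquad\pi_{n,k}=\phi_k\prod_{l=k+1}^{n-1}(1-\phi_l),\qquad\zeta_j=1-\frac{\mathrm i\rho}j-\frac{\rho^2}{j^2}.$$

The sums $\sum_{k<sn}\pi_{n,k}$ telescope and tend to $s^a$ for $0<s\le1$. Put $n=mj$ with $m$ fixed, and let $j\to\infty$. With $x=\rho m$, the modulus of the $j$-th entry tends to

$$x\Big|\int_0^1as^{a-1}e^{\mathrm ixs}\,ds\Big|,$$

which is asymptotic to $\Gamma(1+a)x^{1-a}$ as $x\to\infty$. The norms of the maps $w\mapsto nz_n$ are therefore unbounded. By the uniform boundedness principle, $\sup_nD_n/\phi_n=\infty$ for some $w$.
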